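# Plateau Staircases in First-Order Methods for Linear Conic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The afterimage principle of Kang and Yang constructs regions in which ADMM, sGS-ADMM and PDHG are slow. It requires a hand-picked neighboring problem, concerns orbits started inside the region, and bounds their delay only from below. We describe the delay from both sides, for every solvable instance and every starting point, whenever the cone is semialgebraic. This includes LP, SOCP and SDP. We show that the number of plateaus of the relative distance to the solution set is bounded independently of the data. We show that the iteration count is a semialgebraic function of the data and the starting point, up to an arbitrarily small change of the target. Along any analytic perturbation, the convergence curve tends to a finite staircase whose drops occur at rational powers of the perturbation parameter. Examples show that every such staircase occurs and that the hypothesis on the cone cannot be removed.

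## 1 Introduction

A linear conic program (conic-LP) with data $\theta=(\mathcal A,b,c)$ over a closed convex cone $\mathcal K$ is the pair

$$
\min\{\langle c,x\rangle:\ \mathcal Ax=b,\ x\in\mathcal K\},\qquad
\max\{\langle b,y\rangle:\ c-\mathcal A^*y\in\mathcal K^*\}.
$$

First-order methods (FOM) such as ADMM, its symmetric Gauss–Seidel variant sGS-ADMM, and PDHG solve it by iterating an averaged map, $z^{(k+1)}=T_\theta z^{(k)}$. The fixed-point set $V_\theta$ encodes the KKT points. Progress toward $V_\theta$ often stops for a long stretch and then resumes.

**From slow regions to dwell times.** Kang and Yang [1] locate these stalls in the state space. Given solvable *center* problems $\theta_\varepsilon\to\bar\theta$, they call nonempty sets $\mathcal S_\varepsilon$ disjoint from $V_{\theta_\varepsilon}$ a *slow region* (SR) family if

$$
\rho_\varepsilon:=\sup_{z\in\mathcal S_\varepsilon}\frac{|T_{\theta_\varepsilon}z-z|}{\operatorname{dist}(z,V_{\theta_\varepsilon})}\longrightarrow0 .
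$$

Their main result is the afterimage principle [1, Theorems 2.9–2.11]. It builds SR families from a nearby *petal* problem in three situations: face selection, Hölder sensitivity, and escape of the fixed points to infinity. Each time it bounds $\rho_\varepsilon$ from above, and an orbit started in $\mathcal S_\varepsilon$ is then delayed by $\Omega(1/\rho_\varepsilon)$ steps.

They name two limitations [1, §4]. The principle does not determine which orbits reach a slow region or when they leave, and it offers no way to treat an instance for which no petal has been designed. We therefore ask:

> *For an arbitrary instance and starting point, how many plateaus does the orbit have, and how long does each one last?*

**Motivating example.** Run PDHG with unit step sizes on

$$
\min\ \varepsilon^{q}x_2\quad\text{subject to}\quad \varepsilon x_1=\varepsilon,\ x\ge0,\tag{1}
$$

with $q=3$, from $(x_1,x_2,y)=(8/5,4/5,0)$. This point is fixed at $\varepsilon=0$ and forms a slow region with $\rho_\varepsilon=\Theta(\varepsilon)$. The certified delay is thus of order $\varepsilon^{-1}$.

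The actual run is much slower. The pair $(x_1,y)$ circles its optimum, so the distance to the solution stays near $1$ until time $\varepsilon^{-2}$. It then falls to $4/5$, rests there until time $\varepsilon^{-3}$, and falls to $0$. The order of $\rho_\varepsilon$ reveals neither exponent.

**Contributions.** Let $N_\beta(\theta,z)$ be the number of iterations needed to bring the distance to $V_\theta$ down to $\beta$ times its initial value. Our main result, Theorem 2.5, holds for any semialgebraic cone and has three parts.

(i) Up to an arbitrarily small error, an orbit makes all of its progress in a bounded initial phase and in at most $r$ windows of bounded length on the logarithmic time axis. The number $r$ does not depend on the data, the starting point or the error.

(ii) For any $\beta'<\beta$ there is one semialgebraic function $\Lambda$ with $N_\beta\le\Lambda\le N_{\beta'}$ for all instances and all starting points. No petal is needed and no constant factor is lost.

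(iii) Along analytic families of data and starting points, $N_\beta=\Theta(\varepsilon^{-q})$ for all but finitely many $\beta$, with $q$ in a finite set of rationals. For all but countably many $\beta$, $\varepsilon^qN_\beta$ converges.

No uniqueness, strict complementarity or error bound is assumed. Theorem 2.6 applies the result to the three afterimage cases and gives both the entry criterion and the exit time.

**Organization.** §2 states the results and derives them from two propositions. §3 gives examples and §4 concludes. Related work is in §A.1, and the remaining proofs are in §A.2 and §A.3.

## 2 Plateau Staircases in FOM for Conic-LP

### 2.1 Assumptions and notation

**Notation.** The state space is $\mathbb R^n$, with Euclidean norm $|\cdot|$ and closed unit ball $B$. A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities, and a map is semialgebraic if its graph is. By the Tarski–Seidenberg theorem [4], anything defined from semialgebraic objects by finitely many real quantifiers is semialgebraic.

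A *Puiseux family* is one whose coordinates, for small $\varepsilon>0$, are convergent series $\sum_{i\ge i_0}a_i\varepsilon^{i/m}$ with integers $i_0$ and $m\ge1$. This includes families analytic at $0$ and semialgebraic families. These series form a real closed field, so a semialgebraic function of a Puiseux family is again a Puiseux family.

**Setup.** Let $\Theta$ be a set of data. Each $\theta\in\Theta$ carries a map $T_\theta$ and a norm $\|z\|_\theta=\langle z,G_\theta z\rangle^{1/2}$ with $G_\theta\succ0$. Write $\delta_\theta:=T_\theta-\mathrm{Id}$.

**Assumption 2.1 (Three standing assumptions).**

(i) $V_\theta:=\operatorname{Fix}T_\theta\neq\emptyset$ for all $\theta\in\Theta$.

(ii) For one $\alpha\in(0,1)$, every $T_\theta$ is $\alpha$-averaged in its norm:

$$
\|T_\theta z-T_\theta w\|_\theta^2+\tfrac{1-\alpha}{\alpha}\|\delta_\theta z-\delta_\theta w\|_\theta^2\le\|z-w\|_\theta^2 .
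$$

(iii) The set $\Theta$ and the maps $\theta\mapsto G_\theta$ and $(\theta,z)\mapsto T_\theta z$ are semialgebraic.

The three methods fit this assumption. ADMM and sGS-ADMM, with $\sigma>0$ and $\tau\in(0,2)$, share the map

$$
T_\theta z=z-P_{\mathcal A}[\Pi_{\mathcal K}(z)-\mathcal A^\dagger b]-\tau P_{\mathcal A}^\perp[\sigma c-\Pi_{\mathcal K^*}(-z)],\qquad G_\theta=P_{\mathcal A}+\tau^{-1}P_{\mathcal A}^\perp ,
$$

where $P_{\mathcal A}=\mathcal A^\dagger\mathcal A$ and $P_{\mathcal A}^\perp=\mathrm{Id}-P_{\mathcal A}$. Their *side condition* is that $\mathcal A$ is onto. PDHG uses $x^+=\Pi_{\mathcal K}[x-\eta_x(c-\mathcal A^*y)]$ and

$$
T_\theta(x,y)=\big(x^+,\ y+\eta_y[b-\mathcal A(2x^+-x)]\big),\qquad
G_\theta=\begin{bmatrix}\eta_x^{-1}\mathrm{Id}&\mathcal A^*\\ \mathcal A&\eta_y^{-1}\mathrm{Id}\end{bmatrix}.
$$

Its side condition is $\eta_x\eta_y\|\mathcal A\|^2<1$.

Let $\Theta$ consist of *all* data of a given size that have a KKT point and satisfy the side condition. Then (i) and (ii) hold by [1, Table 1], with $\alpha=\max\{1,\tau\}/2$ and $\alpha=1/2$ respectively. If $\mathcal K$ is semialgebraic, (iii) follows from Tarski–Seidenberg. This covers all products of orthants, second-order cones and semidefinite cones.

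**Definition 2.2 (Dwell time).** For a seed $z\notin V_\theta$ and $\beta\in(0,1)$, put

$$
d_k(\theta,z):=\frac{\operatorname{dist}_\theta(T_\theta^kz,V_\theta)}{\operatorname{dist}_\theta(z,V_\theta)},\qquad
N_\beta(\theta,z):=\min\{k:\ d_k(\theta,z)\le\beta\}.
$$

The set $V_\theta$ is closed and convex, and every orbit converges to a point of it [3]. So $d_k$ is nonincreasing with limit $0$, and $1\le N_\beta<\infty$.

Let $\varrho:=\|\delta_\theta z\|_\theta/\operatorname{dist}_\theta(z,V_\theta)$. Step lengths do not increase along an orbit. Together with Assumption 2.1(ii), applied with $w$ the nearest fixed point to $z$, this gives

$$
1-d_k\le k\varrho,\qquad \tfrac{1-\alpha}{\alpha}\varrho^2\le1-d_1^2,\tag{2}
$$

$$
\|\delta_\theta(T_\theta^kz)\|_\theta^2\le\frac{\alpha}{(1-\alpha)(k+1)}\operatorname{dist}_\theta(z,V_\theta)^2 .\tag{3}
$$

**Charts.** A *chart* is a tuple $\pi=(\theta,z,a,\ell)$ with $\theta\in\Theta$, $a\in V_\theta$, $\ell>0$ and $\|z-a\|_\theta\le\ell$. Charts form a semialgebraic set $\mathcal P$. Put

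$$
T_\pi x:=\ell^{-1}G_\theta^{1/2}\big(T_\theta(a+\ell G_\theta^{-1/2}x)-a\big),\qquad e_\pi:=\ell^{-1}G_\theta^{1/2}(z-a)\in B,
$$

and $V_\pi:=\operatorname{Fix}T_\pi$. The map $T_\pi$ is $\alpha$-averaged in the Euclidean norm and fixes $0$, so it maps $B$ into $B$.

In the *standard chart* of $(\theta,z)$, the point $a$ is the nearest fixed point to $z$ and $\ell=\|z-a\|_\theta$. Then $d_k=\operatorname{dist}(T_\pi^ke_\pi,V_\pi)$.

We measure contraction of the whole ball. For $k\le k'$ let

$$
\mathcal E_\pi(k):=\iint_{B\times B}|T_\pi^kx-T_\pi^ky|\,dx\,dy,\qquad
\Delta_\pi(k,k'):=\max_{x,y\in B}\big(|T_\pi^kx-T_\pi^ky|-|T_\pi^{k'}x-T_\pi^{k'}y|\big).
$$

The function being maximized is nonnegative and uniformly Lipschitz. Hence $\Delta_\pi(k,k')$ is small if and only if $\mathcal E_\pi(k)-\mathcal E_\pi(k')$ is small, uniformly in $\pi,k,k'$. Since the projection onto $V_\pi$ maps $B$ into $B$,

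$$
0\le\operatorname{dist}(T_\pi^kx,V_\pi)-\operatorname{dist}(T_\pi^{k'}x,V_\pi)\le\Delta_\pi(k,k')\qquad(x\in B).\tag{4}
$$

### 2.2 Plateau staircase

**Time scales.** We take limits along ultrafilters, which avoids repeated extraction of subsequences. Let $(\pi_j)_{j\in I}$ be any family of charts and $\mathcal U$ any ultrafilter on $I$. "For most $j$" means on a set belonging to $\mathcal U$. Relations between families are understood for most $j$, and $\lim$ is taken along $\mathcal U$. We suppress $j$, write $T=T_{\pi_j}$, and call an object *fixed* if it does not depend on $j$.

For positive families, write $a\ll b$ if $a/b\to0$ and $a\asymp b$ if $\lim a/b\in(0,\infty)$. Write $a\lesssim b$ if either holds. The classes of $\asymp$ are called *magnitudes*, and they are totally ordered.

A *time* is a family $k=(k_j)$ of nonnegative integers. A convergence statement that holds for every time $l\le L$ holds uniformly in $l\le L$, because we may choose the worst $l_j$ for each $j$. Put

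$$
\Psi_k:=\lim T^k,\qquad \mathcal E(k):=\lim\mathcal E_\pi(k).
$$

The first limit is uniform on $B$, and $\Psi_{k+l}=\Psi_k\Psi_l$.

A window $[k,k']$ is *quiet* if $\mathcal E(k)=\mathcal E(k')$. Equivalently, $\Delta_\pi(k,k')\to0$, or $\Psi_{k'-k}$ preserves distances on $\Psi_k(B)$.

The *passage time* of a fixed level $v$ is $\min\{k\ge1:\mathcal E_\pi(k)\le v\}$, provided this exists for most $j$. A magnitude is *active* if it is the magnitude of a passage time. The magnitude $1$ is always active. Choosing $v$ strictly between $\mathcal E(k')$ and $\mathcal E(k)$ shows that

$$
\text{a window that is not quiet contains a time of active magnitude.}\tag{5}
$$

The next two propositions are proved in §A.2, under Assumption 2.1.

**Proposition 2.3 (Finitely many scales).** *There is an integer $r$ such that, for every family of charts and every ultrafilter, at most $r$ magnitudes other than $1$ are active.*

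**Proposition 2.4 (Static approximation).** *For every $\xi>0$ there is a semialgebraic function $\hat d:\mathcal P\times[0,\infty)\to\mathbb R$ with*

$$
\big|\operatorname{dist}(T_\pi^{\lfloor t\rfloor}e_\pi,V_\pi)-\hat d(\pi,t)\big|\le\xi\qquad\text{for all }\pi\in\mathcal P,\ t\ge0 .
$$

Each single iterate $T^k_\pi$ is semialgebraic, but its description grows with $k$. In Proposition 2.4 one description serves all times.

**Theorem 2.5 (Staircase theorem).** *Let Assumption 2.1 hold, and let $r$ be as in Proposition 2.3.*

*(i) (Number of plateaus.) For every $\xi>0$ there is $K\ge1$ with the following property. For all $\theta\in\Theta$ and $z\notin V_\theta$ there are $t_1,\dots,t_r>0$ such that $d_k-d_{k'}\le\xi$ whenever the interval $[k,k']$ is disjoint from*

$$
[0,K]\cup\bigcup_{i=1}^r[t_i/K,\ Kt_i].
$$

*(ii) (Iteration count.) For all $0<\beta'<\beta<1$ there is a semialgebraic function $\Lambda$ with*

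$$
N_\beta(\theta,z)\le\Lambda(\theta,z)\le N_{\beta'}(\theta,z)\qquad\text{for all }\theta\in\Theta,\ z\notin V_\theta .
$$

*(iii) (Exact exponents.) Let $\theta_\varepsilon\in\Theta$ and $z_\varepsilon\notin V_{\theta_\varepsilon}$ be Puiseux families. There are an integer $0\le s\le r$, rational exponents $0=q_0<q_1<\dots<q_s$, and heights $1=h_{-1}\ge h_0>\dots>h_s=0$ such that*

$$
N_\beta(\theta_\varepsilon,z_\varepsilon)=\Theta(\varepsilon^{-q_i})\qquad\text{for all }\beta\in(h_i,h_{i-1}),\ 0\le i\le s .
$$

*For all but countably many such $\beta$, $\varepsilon^{q_i}N_\beta$ converges as $\varepsilon\downarrow0$. Moreover, $d_{k_\varepsilon}\to h_i$ whenever $\varepsilon^{q_i}k_\varepsilon\to\infty$ and, if $i<s$, $\varepsilon^{q_{i+1}}k_\varepsilon\to0$.*

*Proof.* (i) Suppose that for some $\xi$ and every $j\in\mathbb N$ there is a pair $(\theta_j,z_j)$ for which $K=j$ fails. Take the standard charts and a nonprincipal ultrafilter on $\mathbb N$. Let $t_1,\dots,t_r$ represent all active magnitudes other than $1$, padding the list with $1$'s.

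The failure supplies a window $[k,k']$ that misses $[0,j]$ and every $[t_i/j,jt_i]$, and has $d_k-d_{k'}>\xi$. By (4) it is not quiet. Yet no time in it has the magnitude of $1$ or of any $t_i$. This contradicts (5).

(ii) Apply Proposition 2.4 with $\xi=(\beta-\beta')/2$. With $\pi$ the standard chart, set

$$
\Lambda(\theta,z):=\inf\{t\ge0:\ \hat d(\pi,t)\le(\beta+\beta')/2\}.
$$

Every $t$ in this set has $d_{\lfloor t\rfloor}\le\beta$, so $\Lambda\ge N_\beta$. The value $t=N_{\beta'}$ belongs to the set, so $\Lambda\le N_{\beta'}$.

(iii) Take the standard charts and an ultrafilter along which $\varepsilon\to0$. Let $1=t_0\ll t_1\ll\dots\ll t_s$ represent the active magnitudes. *Gap $i$* consists of the times $k$ with $t_i\ll k\ll t_{i+1}$, with no upper restriction when $i=s$.

By (4) and (5), $\lim d_k$ takes a single value $h_i$ on gap $i$. The last gap contains a time with $d_k\le\varepsilon$, so $h_s=0$. Put $h_{-1}=1$.

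Let $\beta\in(h_i,h_{i-1})$. If $N_\beta\gg t_i$, some time in gap $i$ precedes $N_\beta$, which forces $h_i\ge\beta$. If $N_\beta\ll t_i$, then $i\ge1$ and some time in gap $i-1$ follows $N_\beta$, which forces $h_{i-1}\le\beta$. Hence $N_\beta\asymp t_i$ along the ultrafilter. Discard the indices $i\ge1$ with $h_i=h_{i-1}$ and renumber.

We now pass to ordinary limits. Choose $\beta_-<\beta<\beta_+$ in $(h_i,h_{i-1})$. Part (ii) gives semialgebraic functions with

$$
N_{\beta_+}\le\Lambda\le N_\beta\le\Lambda'\le N_{\beta_-}.
$$

Along $(\theta_\varepsilon,z_\varepsilon)$, both $\Lambda$ and $\Lambda'$ are Puiseux families. Each is therefore asymptotic to a positive constant times a rational power of $\varepsilon$. Both have the magnitude of $t_i$, so both powers equal one $\varepsilon^{-q_i}$, which depends only on $i$. Thus $N_\beta=\Theta(\varepsilon^{-q_i})$ as $\varepsilon\downarrow0$, and $0=q_0<q_1<\cdots$. The claim about $d_{k_\varepsilon}$ follows by letting $\beta$ approach $h_i$ from either side.

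Finally, let $\underline c(\beta)\le\overline c(\beta)$ be the lower and upper limits of $\varepsilon^{q_i}N_\beta$. For $\beta'<\beta$ in the same interval, (ii) gives $\overline c(\beta)\le\lim\varepsilon^{q_i}\Lambda\le\underline c(\beta')$. The open intervals $(\underline c(\beta),\overline c(\beta))$ are thus pairwise disjoint, and only countably many are nonempty. ∎

**Entry into and exit from afterimages.** We return to the setting of [1]. If $\bar\theta$ is solvable, an SR family is an *afterimage* of the petal $\bar\theta$ when $\sup_{\mathcal S_\varepsilon}|\delta_{\bar\theta}|\to0$ [1, Definition 2.8].

**Theorem 2.6 (Afterimage cases).** *Use one of the three methods with a semialgebraic cone. Let $\theta_\varepsilon,z_\varepsilon,h_i,q_i$ be as in Theorem 2.5(iii). Suppose $\theta_\varepsilon\to\bar\theta$, where $\bar\theta$ satisfies the side condition but need not be solvable.*

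*(i) (Entry.) If $0<\beta<h_0$ and $N_\beta>k_\varepsilon\to\infty$, then the orbit segments $\{T_{\theta_\varepsilon}^kz_\varepsilon:k_\varepsilon\le k<N_\beta\}$ form an SR family with $\rho_\varepsilon=O(k_\varepsilon^{-1/2})$. If $h_0=0$, then for no fixed $\beta$ can iterates of index below $N_\beta$ form an SR family.*

*(ii) (Exit.) The seeds $\{z_\varepsilon\}$ form an SR family if and only if $h_0=1$. In particular, every Puiseux seed in a region of [1, Theorems 2.9–2.11] keeps its initial distance, up to a factor $1-o(1)$, for any $o(\varepsilon^{-q_1})$ steps. It loses a fixed fraction of that distance within $O(\varepsilon^{-q_1})$ steps.*

*(iii) (Face selection.) Suppose $V_{\theta_\varepsilon}\to F\neq\emptyset$ in the Painlevé–Kuratowski sense, where $F$ need not be a face. For a constant seed $z\notin F$, put $z^\infty:=\lim_kT_{\bar\theta}^kz$. Then*

$$
h_0=\operatorname{dist}_{\bar\theta}(z^\infty,F)\,/\operatorname{dist}_{\bar\theta}(z,F).
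$$

*So the seeds with $h_0>0$ form the open set $\{z:z^\infty\notin F\}$, which contains $V_{\bar\theta}\setminus F$. Their segments in (i) are afterimages of $\bar\theta$. All constant seeds $z\notin F$ together have at most $r$ positive exponents.*

*(iv) (Escape.) If $\operatorname{dist}(0,V_{\theta_\varepsilon})\to\infty$, then every constant seed has $h_0=1$.*

*Proof.* The formulas in §2.1 show that $G_{\theta_\varepsilon}\to G_{\bar\theta}\succ0$ and that $T_{\theta_\varepsilon}\to T_{\bar\theta}$ uniformly on bounded sets. All norms involved are therefore uniformly equivalent.

(i) On the segment we have $d_k>\beta$, so (3) gives the modulus. By (2), iterates forming an SR family need unboundedly many steps to halve their distance. If their indices are below $N_\beta$, this forces $N_{\beta/2}\to\infty$, so $h_0>0$.

(ii) If $\varrho\to0$, the first inequality in (2) gives $N_\beta\to\infty$ for every $\beta<1$. Hence $h_0=1$. Conversely, $h_0=1$ gives $d_1\to1$, and the second inequality gives $\varrho\to0$. The rest is Theorem 2.5(iii).

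(iii) Continuity gives $F\subseteq V_{\bar\theta}$, so $z^\infty$ exists and is nonexpansive in $z$. For each fixed $k$,

$$
d_k\to\operatorname{dist}_{\bar\theta}(T_{\bar\theta}^kz,F)\,/\operatorname{dist}_{\bar\theta}(z,F)\qquad(\varepsilon\downarrow0).
$$

Since $N_\beta$ is bounded for $\beta>h_0$ and diverges for $\beta<h_0$, these numbers decrease to $h_0$ as $k\to\infty$. The orbits are uniformly bounded, so (3) gives $\sup|\delta_{\bar\theta}|\to0$ on the segments.

For the last claim, take finitely many seeds. Use charts $(\theta_\varepsilon,a_\varepsilon,a_\varepsilon,\ell)$ with $a_\varepsilon$ bounded and with $\ell$ fixed and so large that all these seeds correspond to points of $B$. Each positive exponent $q$ of one of them yields a window with both ends of magnitude $\varepsilon^{-q}$, across which its distance drops by a fixed amount. By (4) and (5), $\varepsilon^{-q}$ is active. Proposition 2.3 allows at most $r$ such $q$.

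(iv) The residual at the seed is bounded and its distance to $V_{\theta_\varepsilon}$ diverges. So $\varrho\to0$ and (ii) applies. ∎

## 3 Staircase Example Gallery

All three examples use PDHG with $\eta_x=\eta_y=1$. The computations for the first and third are in §A.3.

**Example 3.1 (Motivating example continued).** Take any rational $q\ge1$ in (1). Then $\rho_\varepsilon=\Theta(\varepsilon)$ at the seed, and

$$
d_k^2=\tfrac9{25}(1-\varepsilon^2)^k+\big(\tfrac45-k\varepsilon^q\big)_+^2 .\tag{6}
$$

The first positive exponent is $\min\{q,2\}$, so the order of $\rho_\varepsilon$ does not determine the exit time. For $q>2$,

$$
N_\beta\sim\begin{cases}\varepsilon^{-2}\log\dfrac{9}{25\beta^2-16},&\beta>4/5,\\[6pt](q-2)\,\varepsilon^{-2}\log(1/\varepsilon),&\beta=4/5,\\[3pt](4/5-\beta)\,\varepsilon^{-q},&\beta<4/5.\end{cases}
$$

The middle case shows that the heights $h_i$ must be excluded in Theorem 2.5(iii). It also shows that part (ii) fails for $\beta'=\beta$, even if constant factors are allowed.

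**Example 3.2 (Every staircase occurs).** Prescribe exponents $q_i$ and heights $h_i$ as in Theorem 2.5(iii). Take $\mathcal K=\mathbb R_+^{s+1}$, $\mathcal A=0$, $b=0$ and $c=(\varepsilon^{q_0},\dots,\varepsilon^{q_s})$. Start from $x_i=(h_{i-1}^2-h_i^2)^{1/2}$. The iterates are $x_i^{(k)}=(x_i-k\varepsilon^{q_i})_+$, and they trace exactly the prescribed staircase. In particular, $r$ must grow with the dimension.

**Example 3.3 (A cone with no staircase).** Let $f(w)=e^{-1/|w|}$ with $f(0)=0$, and let

$$
\mathcal K=\operatorname{cl}\{x\in\mathbb R^3:\ x_1>0,\ |x_2|\le x_1/2,\ x_3\ge x_1f(x_2/x_1)\}.
$$

This cone is closed and convex but not semialgebraic. Take $\mathcal A=0$, $b=0$, $c=(0,0,1)$ and the seed $x=(1,\varepsilon,0)$. Then $\varepsilon\log N_\beta\to1/\beta$ for every $\beta\in(0,1)$. Each level has its own time scale, and all three parts of Theorem 2.5 fail.

## 4 Conclusion

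For semialgebraic cones, the one-sided delay bound of the afterimage principle extends to a two-sided description of every orbit. There are boundedly many plateaus, their lengths are governed by semialgebraic functions of the input, and along analytic perturbations they scale with rational exponents.

The result has two limitations. First, our compactness arguments give no bound on $K$ or on the degree of $\Lambda$, so $\Lambda$ is not a practical predictor. Second, we describe the distance to the solution set at fixed relative accuracy and with fixed step sizes. The heights of residual plateaus, and methods with restarts or adaptive steps, are not covered.

## A Appendix

### A.1 Related Work

**Slow convergence of FOM for conic-LP.** The closest work is [1], from which we take the setting, the notion of a slow region and the three maps. The same authors model ADMM near a singular KKT point to second order [15], leaving the approximation error unquantified.

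For LP, Boley [5] identifies constant-step regimes, Lu and Yang [19] bound an identification stage followed by a linear stage, and Koubaa and Mareček [16] study how resetting crosses plateaus. Recent work proves identification or eventual linear convergence under regularity hypotheses [10, 11, 14], or bounds the complexity from above by condition measures [22]. Such bounds are more explicit than ours. To our knowledge, none of them matches the iteration count for every instance and seed, or bounds the number of plateaus.

**Multiple time scales.** Finite hierarchies of time scales are classical for analytic families of linear systems under a semistability condition [8]. For smooth nonlinear systems they are studied through nested slow manifolds [18]. Our maps are nonsmooth, and undamped rotation may occur on a plateau. Bolte, Gaubert and Vigeral [6] combine definability with nonexpansiveness to prove convergence of $T^kz/k$ for a single map. We are concerned with transients, uniformly over a family.

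**Tools.** Several ingredients below are classical.

- Nonexpansive dynamics is isometric on limit sets [9], and almost additive functions are almost linear [13]. Lemma A.2 combines finite-window versions of these facts.
- The set $\Gamma_\pi(\eta)$ is a sublevel set of a discrete Fitzpatrick function [12]. Averaging inside it is the transportation formula of [7].
- The smoothing in Lemma A.4 is Bochner–Fejér summation.
- The polynomial in Lemma A.5 is a barrier certificate [20] built from an occupation measure [17].

### A.2 Additional material for §2.2

Fix a family of charts and an ultrafilter. Call a window $[M,M']$ *long* if $1\ll M\ll M'$.

The proof of Proposition 2.3 has three steps. On a long quiet window the iteration is a rigid rotation. That rotation is certified by a convex body whose normalized shape changes at only boundedly many scales. Between two such scales the certificate can be carried forward in time, so the window stays quiet.

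#### A.2.1 Quiet windows

**Lemma A.1.** *(i) Every long window contains a long quiet window. (ii) If $k\gg1$ and $k'/k\to1$, then $\mathcal E(k')=\mathcal E(k)$.*

*Proof.* (i) Let $u=\lfloor\sqrt{\log(M'/M)}\rfloor\to\infty$. Cut the window at the points $\lfloor M(M'/M)^{i/u}\rfloor$, $0\le i\le u$. The ratios of consecutive points tend to infinity. On one of the $u$ pieces, $\mathcal E_\pi$ decreases by at most $\mathcal E_\pi(0)/u\to0$.

(ii) We may assume $k'=k+l$ with $l\ge0$. By (i) there is a long quiet window $[M,M']$ inside $[\lceil\sqrt{(l+1)k}\rceil,k]$. Since $M+l\le M'$, the map $\Psi_l$ preserves distances on $\Psi_M(B)$. This set contains $\Psi_k(B)$. ∎

For an orthonormal basis $v_1,\dots,v_n$ of $\mathbb C^n$ and $\phi\in\mathbb T^n=\mathbb R^n/2\pi\mathbb Z^n$, write $R(\phi):=\sum_ae^{\mathrm i\phi_a}v_av_a^*$.

**Lemma A.2 (Rigid rotation).** *Let $[M,M']$ be long and quiet, and let $C=\Psi_M(B)$. There are a fixed orthonormal basis and a family $\omega\to0$ in $\mathbb R^n$ such that*

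$$
\Psi_lx=\lim R(l\omega)x\qquad\text{for all }x\in C\text{ and all times }l\le M'/2 .
$$

*Proof.* Put $L=\lfloor M'/2\rfloor$, and let $E$ be the complex span of $C$. For $l\le L$, the map $\Psi_l$ sends $C$ into itself, fixes $0\in C$ and preserves distances on $C$. It therefore preserves inner products and extends to a unitary map $Q_l$ of $E$.

These maps commute, and $Q_{l+l'}=Q_lQ_{l'}$ for $l+l'\le L$. Also $Q_1=\mathrm{Id}$ by (3). Choose an orthonormal basis of common eigenvectors. Complete it to a basis of $\mathbb C^n$, giving the added vectors frequency $0$.

Let $v$ be one of the eigenvectors, and pick $x\in C$ with $v^*x\ne0$. For every time $l\le L$, the quantity $f(l):=v^*T^lx/v^*x$ tends to the eigenvalue of $Q_l$ on $v$. Hence, uniformly over arguments in $[0,L]$,

$$
|f(l)|\to1,\qquad f(l+1)-f(l)\to0,\qquad f(l+l')-f(l)f(l')\to0 .
$$

Choose phases $\vartheta(l)$ of $f(l)$ with $\vartheta(0)=0$ and uniformly vanishing increments. Consider the defect $\vartheta(l+l')-\vartheta(l)-\vartheta(l')$. It is uniformly close to $2\pi\mathbb Z$, vanishes at $l'=0$, and changes by $o(1)$ when $l'$ increases by one. So its absolute value is bounded by some $\mu\to0$.

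Set $\omega_v=\vartheta(L)/L\to0$ and $g(l)=\vartheta(l)-l\omega_v$. Then $g$ has the same defect, and $g(L)=0$. Let $|g|$ attain its maximum $g^*$ at $l$. One of $l$ and $L-l$, call it $l_0$, is at most $L/2$, and $|g(l_0)|\ge g^*-\mu$. Therefore

$$
g^*\ge|g(2l_0)|\ge2(g^*-\mu)-\mu ,
$$

so $g^*\le3\mu$. Thus $f(l)-e^{\mathrm il\omega_v}\to0$ uniformly, and $\omega_v$ is the required frequency for $v$. ∎

#### A.2.2 The relaxed graph and its critical scales

For $\eta\ge0$ define

$$
\Gamma_\pi(\eta):=\big\{(x,x')\in B\times B:\ |Ty-x'|^2-|x'|^2\le|y-x|^2-|x|^2+\eta\ \text{ for all }y\in B\big\}.
$$

The inequality is affine in $(x,x',\eta)$. So $\Gamma=\Gamma_\pi(\eta)$ is compact and convex, and a convex combination of pairs is admissible for the same combination of their $\eta$'s. Nonexpansiveness gives

$$
(x,Tx)\in\Gamma_\pi\big(|x|^2-|Tx|^2\big)\qquad(x\in B).\tag{7}
$$

Moving $x$ or $x'$ by a distance $t$ inside $B$ costs at most $2t$ in $\eta$. In particular, $(0,0)$ is an interior point of $\Gamma$ when $\eta>0$.

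We normalize $\Gamma$ with John's theorem [2]. A convex body in $\mathbb R^d$ contains a unique ellipsoid of maximal volume. The body lies in the dilation of this ellipsoid about its center by the factor $d$, or by $\sqrt d$ if the body is centrally symmetric.

Let $\eta>0$. Let $p$ be the center of the John ellipsoid of the diagonal slice $\Gamma\cap\{x=x'\}$. Then

$$
-(u-p)/n\in\Gamma-p\qquad\text{for every diagonal }u\in\Gamma .\tag{8}
$$

Taking $u=0$ shows that $(1+1/n)p\in\Gamma$, so $p$ is interior to $\Gamma$. Let $\mathbb B$ be the unit ball of $\mathbb R^{2n}$. Let $J\mathbb B$, with $J\succ0$, be the John ellipsoid of $(\Gamma-p)\cap(p-\Gamma)$. Then $Y:=J^{-1}(\Gamma-p)$ satisfies

$$
\mathbb B\subseteq Y\cap(-Y)\subseteq\sqrt{2n}\,\mathbb B .\tag{9}
$$

Both $p$ and $J$ have norm at most $\sqrt2$. For $\zeta\in\mathbb C$, let $\Pi_\zeta$ be the orthogonal projector of $\mathbb C^{2n}$ onto $J^{-1}\{(w,\zeta w):w\in\mathbb C^n\}$.

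The *shape functions* are the entries of $p$ and $J$, the real and imaginary parts of the entries of $\Pi_\zeta$, and $\operatorname{dist}(y,Y)$ for $y\in\mathbb R^{2n}$. They are finitely many semialgebraic functions $f(\pi,\eta,\zeta,y)$. Each is $1$-Lipschitz in $y$ and bounded for fixed $y$.

We will use one elementary fact. Nonzero families whose absolute values have distinct magnitudes are linearly independent over $\mathbb C$. Hence

$$
\text{the nonzero fixed linear combinations of }d\text{ families have at most }d\text{ magnitudes.}\tag{10}
$$

**Lemma A.3 (Critical scales).** *There is an integer $m_0$, independent of the charts and the ultrafilter, with the following property. For every family $\omega\to0$ in $\mathbb R^n$ there is a set of at most $m_0$ magnitudes, called critical, such that if $0<\eta'\le\eta$ and no critical $\lambda$ satisfies $\eta'\lesssim\lambda\lesssim\eta$, then*

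$$
\lim f(\pi,\eta,e^{\mathrm i\kappa\cdot\omega},y)=\lim f(\pi,\eta',e^{\mathrm i\kappa\cdot\omega},y)
$$

*for every shape function $f$ and all fixed $\kappa\in\mathbb R^n$, $y\in\mathbb R^{2n}$.*

*Proof.* The sets $\{(\pi,\eta,\zeta,y,s):f>s\}$ are described by sign conditions on finitely many real polynomials $Q$. Write $Q=\sum_aQ_a\eta^a$, and expand each $Q_a$ in monomials of $(y,s)$. The coefficients form a finite list of polynomials $g(\pi,\operatorname{Re}\zeta,\operatorname{Im}\zeta)$. Let $D$ bound all the degrees.

*Counting magnitudes.* On the unit circle, $\zeta^Dg$ is a complex polynomial in $\zeta$ of degree at most $2D$. For most $j$ it is either zero or of one and the same degree. In the second case, factor it and evaluate each factor $\zeta-\zeta_0$ at $\zeta=e^{\mathrm i\kappa\cdot\omega}\to1$.

If $\zeta_0\not\to1$, the factor has the magnitude of $|1-\zeta_0|$, whatever $\kappa$ is. If $\zeta_0\to1$, write $\zeta_0=e^{\mathrm i\nu_0}$ with a complex $\nu_0\to0$. The factor is then zero or has the magnitude of $|\kappa\cdot\omega-\nu_0|$, which by (10) leaves at most $n+1$ possibilities.

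So, as $\kappa$ varies, the nonzero values of $|g|$ have at most $(n+1)^{2D}$ magnitudes. Declare critical the magnitudes of all $|g/g'|^{1/e}$, where $g,g'$ are such nonzero values of polynomials in the list and $1\le e\le D$. Their number is bounded in terms of $n$, $D$ and the length of the list.

*Comparing $\eta$ and $\eta'$.* Fix $\kappa$, and suppose the two limits differ at some $y$. The fixed pairs $(y,s)$ with $s$ strictly between the two limits then form a nonempty open set.

For each $Q_a$ whose coefficients $g$ do not all vanish, divide by the largest coefficient and pass to the limit. This gives a nonzero real polynomial in $(y,s)$. Choose $(y,s)$ in the open set and outside the zero sets of these finitely many polynomials. At this point each $Q_a$ either vanishes or has the magnitude of one of its coefficients.

The inequality $f>s$ holds at exactly one of $\eta,\eta'$. So some $Q$ has different signs there, and it is a nonzero polynomial in its $\eta$-variable with a root $\lambda\in[\eta',\eta]$. At a root, the two largest terms $|Q_a|\lambda^a$ agree within a factor $D$. Hence $\lambda\asymp|Q_a/Q_{a'}|^{1/(a'-a)}$ for some $a<a'$. So $\lambda$ is critical, a contradiction. ∎

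#### A.2.3 Carrying a rotation forward

**Lemma A.4 (Transfer).** *Let $C\subseteq B$ be fixed, let $\omega\to0$, and let $1\ll L\le L'$ be times. Suppose that:*

- *$\Psi_l=\lim R(l\omega)$ on $C$ for all $l\le L$;*
- *no fixed $\kappa\in\mathbb R^n$ has $|\kappa\cdot\omega|\asymp1/L$;*
- *no critical magnitude $\lambda$ for $\omega$ has $1/L'\lesssim\lambda\lesssim1/L$.*

*Then $\Psi_k$ preserves distances on $C$ for every $k\ll L'$.*

*Proof.* *Step 1: make the resonances exact.* Let $Z=\{\kappa\in\mathbb R^n:L\kappa\cdot\omega\to0\}$, a fixed subspace. Let $\omega'$ be the orthogonal projection of $\omega$ onto $Z^\perp$. Then $L(\omega-\omega')\to0$, so the first hypothesis also holds with $\omega'$.

For $\kappa\in Z$ we have $\kappa\cdot\omega'=0$. For $\kappa\notin Z$, the second hypothesis gives $L|\kappa\cdot\omega'|\to\infty$. Each $\kappa\cdot\omega'$ equals $\tilde\kappa\cdot\omega$ for a fixed $\tilde\kappa$, so Lemma A.3 applies to these frequencies.

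Let $H\subseteq\mathbb T^n$ be the closed subgroup on which the characters $\kappa\in Z\cap\mathbb Z^n$ are trivial, with its Haar probability measure. By duality [21, §2.1], no other character is trivial on $H$. Summing a geometric series for each character shows that every fixed trigonometric polynomial $g$ satisfies

$$
\frac1L\sum_{l=0}^{L-1}g\big((k-l)\omega'\big)\to\int_Hg\qquad\text{uniformly in }k\in\mathbb Z .\tag{11}
$$

*Step 2: smooth the orbit into an infinite path.* Fix $x\in C$ and $\xi\in(0,1)$. Choose a fixed trigonometric polynomial $\Phi\ge0$ with

$$
\int_H\Phi=1,\qquad \Big|\int_H\Phi(\phi)R(-\phi)x\,d\phi-x\Big|\le\xi .
$$

A normalized high power of $\prod_a(1+\cos\phi_a)$ works. Put $\bar\Phi=\max\Phi\ge1$ and $\Phi^-=1-(\Phi-1)/\bar\Phi$. Each $g\in\{\Phi,1,\Phi^-\}$ satisfies $0\le g\le2\bar\Phi$ and $\int_Hg=1$. For these $g$ and $k\in\mathbb Z$, define

$$
x_k[g]:=\sum_{l=0}^{L-1}w_{k,l}\,T^lx,\qquad w_{k,l}:=\frac{1-\xi}{L}\,g\big((k-l)\omega'\big).
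$$

By (11), for most $j$ the weights sum to at most $1$ for all $k$. Average (7) with these weights, placing the remaining weight on $(0,0)$. The differences $|T^lx|^2-|T^{l+1}x|^2$ sum to at most $1$, so

$$
\Big(x_k[g],\ \sum_{l=0}^{L-1}w_{k,l}T^{l+1}x\Big)\in\Gamma_\pi(2\bar\Phi/L).
$$

The second entry differs from $x_{k+1}[g]\in B$ by two boundary terms of total norm at most $4\bar\Phi/L$. Hence

$$
u_k[g]:=(x_k[g],x_{k+1}[g])\in\Gamma_\pi(\eta)\quad\text{for all }k\in\mathbb Z,\qquad\eta:=10\bar\Phi/L .
$$

Write $x_k=x_k[\Phi]$ and $u_k=u_k[\Phi]$. In the sum defining $x_k$, replace $T^lx$ by $R(k\omega')R(-(k-l)\omega')x$, at a uniformly vanishing cost. Then (11) gives

$$
\lim\ \sup_{k\in\mathbb Z}|x_k-R(k\omega')x|\le2\xi .\tag{12}
$$

*Step 3: bound the path in normalized coordinates.* Let $\Gamma,p,J,Y,\Pi_\zeta$ correspond to $\eta$. The point $\bar u=u_k[1]$ is diagonal and independent of $k$. Since $u_k[\Phi^-]\in\Gamma$, and by (8), the convex set $\Gamma-p$ contains both

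$$
(1+1/\bar\Phi)(\bar u-p)-(u_k-p)/\bar\Phi\qquad\text{and}\qquad-(\bar u-p)/n .
$$

The convex combination that cancels $\bar u-p$ equals $-(u_k-p)/(\bar\Phi+n\bar\Phi+n)$. The set also contains $0$ and $u_k-p$, so it contains $\pm(u_k-p)/(3n\bar\Phi)$. By (9),

$$
y_k:=J^{-1}(u_k-p)\in Y\qquad\text{satisfies}\qquad|y_k|\le3n\bar\Phi\sqrt{2n}\quad\text{for all }k .
$$

Now expand $y_k=\sum_\nu e^{\mathrm ik\nu}\hat y_\nu$. Here $\nu$ runs over the distinct values of $\kappa\cdot\omega'$, with $\kappa$ equal to $0$ or in the fixed finite spectrum of $\Phi$. These values tend to $0$, so they are distinct modulo $2\pi$. Thus $\hat y_\nu$ is the mean over $k$ of $e^{-\mathrm ik\nu}y_k$, and it obeys the same bound as $y_k$. Since $u_k=(x_k,x_{k+1})$ and $p$ is diagonal, $\Pi_{e^{\mathrm i\nu}}\hat y_\nu=\hat y_\nu$.

*Step 4: change the scale.* Let $p',J',Y',\Pi'_\zeta$ correspond to $\eta'=1/L'$. By Lemma A.3, the shape functions have the same limits at $\eta$ and $\eta'$. Define

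$$
y_k':=\sum_\nu e^{\mathrm ik\nu}\,\Pi'_{e^{\mathrm i\nu}}\hat y_\nu .
$$

This vector is real, because the terms for $\nu$ and $-\nu$ are conjugate. Moreover $\sup_k|y_k'-y_k|\to0$. The $1$-Lipschitz functions $\operatorname{dist}(\cdot,Y)$ and $\operatorname{dist}(\cdot,Y')$ have the same limit, uniformly on bounded sets. Hence $\mu:=\sup_k\operatorname{dist}(y_k',Y')\to0$.

Since $Y'$ is convex and contains $\mathbb B$, we have $y_k'/(1+\mu)\in Y'$. Therefore

$$
u_k':=p'+J'y_k'/(1+\mu)\in\Gamma_\pi(\eta'),\qquad\sup_k|u_k'-u_k|\to0 .
$$

By the definition of $\Pi'_\zeta$, and because $p'$ is diagonal, $u'_k=(x_k',x_{k+1}')$ for a sequence $(x'_k)$ in $B$. This sequence also satisfies (12).

*Step 5: compare with the true orbit.* Apply the inequality defining $\Gamma_\pi(\eta')$ to $u'_l$ with $y=T^lx$, and sum over $0\le l<k$. This gives

$$
|T^kx-x_k'|^2\le|x-x_0'|^2+|x_k'|^2-|x_0'|^2+k/L' .
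$$

For $k\ll L'$, (12) bounds the limit of the right side by $4\xi^2+8\xi$. So $\lim|T^kx-R(k\omega')x|\le2\xi+\sqrt{12\xi}$. Since $\xi$ was arbitrary, $\Psi_k$ agrees on $C$ with the unitary map $\lim R(k\omega')$. ∎

*Proof of Proposition 2.3.* Suppose there are passage times $1\ll k_1\ll\dots\ll k_{2s}$. The passage time $k$ of a level $v$ satisfies $\mathcal E(k)\le v\le\mathcal E(k-1)$ when $k\gg1$. By Lemma A.1(ii), $\mathcal E(k)=v$. Hence $\mathcal E(k_1)>\dots>\mathcal E(k_{2s})$.

Choose long quiet windows $[M_i,M_i']\subseteq[k_{2i-1},k_{2i}]$ for $1\le i\le s$. Then

$$
\mathcal E(M_1)>\dots>\mathcal E(M_s).\tag{13}
$$

The sets $C_i=\Psi_{M_i}(B)$ decrease. So the indices split into at most $n+1$ blocks of consecutive integers on which the span of $C_i$ is constant.

Fix a block, and take $R$ and $\omega$ from Lemma A.2 for its last window. For $i$ in the block and $l\le M_i'/2$, Lemma A.2 shows that $\Psi_l$ is the restriction of a linear map on $C_i$. That map agrees with $\lim R(l\omega)$ on the last set of the block, which has the same span. So $\Psi_l=\lim R(l\omega)$ on $C_i$, with one $\omega$ for the whole block.

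A long window contains infinitely many magnitudes. By (10) and Lemma A.3, we may choose $M_i\ll L_i\ll M_i'$ so that $1/L_i$ is neither critical nor of the magnitude of any $|\kappa\cdot\omega|$.

Suppose $i$ and $i+1$ lie in the block and no critical magnitude lies between $1/L_{i+1}$ and $1/L_i$. Apply Lemma A.4 with $C=C_i$ and $k=M_{i+1}-M_i\ll L_{i+1}$. It shows that $[M_i,M_{i+1}]$ is quiet, contradicting (13).

Each consecutive pair in the block thus accounts for its own critical magnitude. A block has at most $m_0+1$ indices, so $s\le(n+1)(m_0+1)$. We may take $r=2(n+1)(m_0+1)+1$. ∎

#### A.2.4 Semialgebraic enclosures

Write $z_l=T^le_\pi$. For a family $t=(t_j)$ of nonnegative reals, define

$$
\mathcal O(t):=\begin{cases}\{\lim z_{\lfloor t\rfloor}\},&\text{if }\lim t<\infty,\\ \{\lim z_l:\ l\text{ a time with }l/t\to1\},&\text{if }t\gg1 .\end{cases}
$$

For $t\gg1$, this is the zero set in $B$ of the $1$-Lipschitz function

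$$
g(y):=\lim\ \min_{l\ge0}\ \max\{|l/t-1|,\ |z_l-y|\},
$$

where the limit is uniform on $B$. So $\mathcal O(t)$ is always compact.

**Lemma A.5 (Enclosure).** *For every fixed open set $U\supseteq\mathcal O(t)$ there is a fixed semialgebraic set $X\subseteq\mathcal P\times[0,\infty)$ that contains $(\pi_j,t_j)$ for most $j$ and satisfies*

$$
T_{\pi'}^{\lfloor t'\rfloor}e_{\pi'}\in U\qquad\text{for all }(\pi',t')\in X .
$$

*Proof.* We may shrink $U$ to a finite union of open balls. We argue by induction on the number of active magnitudes $\ll t$, which is finite by Proposition 2.3.

If there is none, then $\lfloor t\rfloor$ equals a fixed $k$ for most $j$. Take $X=\{(\pi',t'):k\le t'<k+1,\ T_{\pi'}^ke_{\pi'}\in U\}$.

Now let $t\gg1$. Fix $\xi\in(0,1/20]$ such that $g>11\xi$ on the compact set $B\setminus U$. Fix $\mu>0$ such that $\mathcal E_\pi(k)-\mathcal E_\pi(k')\le3\mu$ implies $\Delta_\pi(k,k')\le\xi$.

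*Step 1: an earlier time whose states recur.* Let $\mathcal E^-=\inf\{\mathcal E(k):1\le k\ll t\}$, and let $M$ be the passage time of the level $\mathcal E^-+\mu$. Then $M\ll t$ and $M$ has active magnitude. So the induction hypothesis applies to $M$.

The passage time of $\mathcal E^--\mu$, if it exists, is not $\ll t$. Hence $\mathcal E(\lfloor\gamma t\rfloor)\ge\mathcal E^--\mu$ for some fixed $\gamma\in(0,\xi]$.

Let $x\in\mathcal O(M)$. By Lemma A.1(ii), $x=\lim z_l$ for a time $l\ll t$ with $\mathcal E(l)=\mathcal E(M)\le\mathcal E^-+\mu$. Thus $\Delta_\pi(l,\lfloor\gamma t\rfloor)\le\xi$.

Partition $B$ into a fixed number $m_1$ of sets of diameter at most $\xi$, and put $c_0=\gamma/(2m_1)$. One of these sets contains $z_i$ for at least $c_0t$ indices $i\in[l,\gamma t]$. Let $a$ be the first such index. For each such $i$,

$$
|z_l-z_{l+i-a}|=|T^le_\pi-T^lz_{i-a}|\le|T^ae_\pi-T^az_{i-a}|+\xi=|z_a-z_i|+\xi\le2\xi .
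$$

Cover $\mathcal O(M)$ by finitely many open balls of radius $\xi$ centered in it, and call their union $U_0$. Applying the preceding estimate to the centers shows that, for most $j$,

$$
\text{every }y\in U_0\text{ is within }4\xi\text{ of }z_i\text{ for at least }c_0t\text{ indices }i\le\xi t.\tag{14}
$$

Let $X_0$ be the set that the induction hypothesis gives for $M$ and $U_0$.

*Step 2: a polynomial barrier of fixed degree.* Let $\psi(s)=(1-s^2/4)^D$, which is nonnegative and decreasing in $|s|$ on $[-2,2]$. Put $\psi_0=\psi(10\xi)=(1-25\xi^2)^D$. Since $\psi(4\xi)^2\ge(1-8\xi^2)^D$, we can fix $D$ with $c_0\psi(4\xi)^2\ge5\psi_0$. Define

$$
W(u,y):=\frac1t\sum_{l=0}^{\lfloor2t\rfloor}\psi(l/t-u)\,\psi(|z_l-y|).
$$

This is a polynomial in $(u,y)$ of degree at most $4D$. For most $j$ it satisfies:

- (a) $W(u+1/t,Ty)\ge W(u,y)-\psi_0/t$ for $u\in[0,1]$ and $y\in B$;
- (b) $W(u,y)\ge5\psi_0$ for $u\in[0,\xi]$ and $y\in B\cap U_0$;
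- (c) $W(u,y)\le3\psi_0$ for $u\in[1-\xi,1]$ and $y\in B\setminus U$.

For (a), note that $|z_{l+1}-Ty|\le|z_l-y|$. So term $l+1$ of $W(u+1/t,Ty)$ dominates term $l$ of $W(u,y)$. Term $0$ of the former is nonnegative. The last term of the latter is at most $\psi_0/t$, because $\lfloor2t\rfloor/t-u\ge1/2\ge10\xi$.

Property (b) follows from (14) and the choice of $D$. For (c), the choice of $\xi$ gives $|l/t-u|\ge10\xi$ or $|z_l-y|\ge10\xi$ for every $l$, and there are at most $3t$ terms.

*Step 3: quantify over barriers.* Let $X$ be the set of pairs $(\pi',t')$ with $t'\ge1/\xi$ for which there exist:

- a number $s\in[0,\xi t']$ with $(\pi',s)\in X_0$;
- a polynomial $W'$ of degree at most $4D$ satisfying (a)–(c) with $T_{\pi'},t'$ in place of $T,t$.

Only finitely many real variables are quantified, so $X$ is semialgebraic. Taking $s=M$ and $W'=W$ shows that it contains $(\pi_j,t_j)$ for most $j$.

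Let $(\pi',t')\in X$ and $z_k'=T_{\pi'}^ke_{\pi'}$. Then $z'_{\lfloor s\rfloor}\in U_0$, so (b) gives $W'(\lfloor s\rfloor/t',z'_{\lfloor s\rfloor})\ge5\psi_0$. Applying (a) at most $t'$ times gives $W'(\lfloor t'\rfloor/t',z'_{\lfloor t'\rfloor})\ge4\psi_0$. Since $\lfloor t'\rfloor/t'\ge1-\xi$, (c) forces $z'_{\lfloor t'\rfloor}\in U$. ∎

*Proof of Proposition 2.4.* Let $I=\mathcal P\times[0,\infty)$. Call a semialgebraic subset of $I$ *good* if $\operatorname{dist}(T_\pi^{\lfloor t\rfloor}e_\pi,V_\pi)$ stays within $\xi$ of a constant on it. It suffices to cover $I$ by finitely many good sets, since $\hat d$ can then be taken piecewise constant.

Suppose there is no such cover. Then the complements of the good sets have the finite intersection property, so they all belong to one ultrafilter $\mathcal U$ on $I$. Write each $j\in I$ as $(\pi_j,t_j)$, and take limits along $\mathcal U$.

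By (4) and Lemma A.1(ii), the function $\lim\operatorname{dist}(\cdot,V_\pi)$ takes a single value $h$ on $\mathcal O(t)$. Cover $\mathcal O(t)$ by finitely many open balls of radius $\xi/2$ centered in it, with union $U$. The condition

$$
|\operatorname{dist}(y,V_\pi)-h|\le\xi\qquad\text{for all }y\in U
$$

is semialgebraic in $\pi$ and holds for most $j$. Imposing it on the set $X$ of Lemma A.5 produces a good set that belongs to $\mathcal U$. Its complement also belongs to $\mathcal U$, a contradiction. ∎

### A.3 Additional material for §3

#### A.3.1 Motivating example

The unique fixed point for (1) is $(1,0,0)$. Put $u=x_1-1$. The squared distance in the PDHG metric is $Q(u,y)+x_2^2$, where

$$
Q(u,y)=(u+\varepsilon y)^2+(1-\varepsilon^2)y^2=(1-\varepsilon^2)u^2+(y+\varepsilon u)^2 .
$$

While the constraint $x_1\ge0$ is inactive, the iteration reads

$$
u^+=u+\varepsilon y,\qquad y^++\varepsilon u^+=(1-\varepsilon^2)y,\qquad x_2^+=(x_2-\varepsilon^q)_+ .
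$$

Hence $Q(u^+,y^+)=(1-\varepsilon^2)Q(u,y)$. Initially $Q=9/25$. Since $(u^+)^2\le Q(u,y)$, we always have $|u^+|\le3/5$, and the constraint stays inactive. This proves (6).

The first step is $(0,-\varepsilon^q,-3\varepsilon/5)$, so $\rho_\varepsilon=\Theta(\varepsilon)$. The asymptotics for $\beta\ne4/5$ follow directly from (6). For $q>2$ and $k\sim t\varepsilon^{-2}\log(1/\varepsilon)$ with fixed $t>0$,

$$
d_k^2-\tfrac{16}{25}=\varepsilon^{t+o(1)}-\varepsilon^{q-2+o(1)} .
$$

This is eventually positive if $t<q-2$ and eventually negative if $t>q-2$, which gives the middle case.

#### A.3.2 A cone with no staircase

The function $f$ is smooth and convex on $[-1/2,1/2]$, so $\mathcal K$ is convex. The dual variable does not move, and $x^+=\Pi_{\mathcal K}(x-c)$. The optimal set is the ray through $(1,0,0)$, and the orbit stays within $\varepsilon$ of that point.

Hence $x-c\notin\mathcal K$, and $x^+$ lies on the surface $x_3=x_1f(x_2/x_1)$. The optimality condition for the projection gives

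$$
x_2-x_2^+=\lambda f'(x_2^+/x_1^+),\qquad\lambda=1+x_3^+-x_3=1+O(\varepsilon).
$$

So $x_2$ stays positive and decreases in steps of size $o(\varepsilon)$, and the distance to the ray is $x_2+o(\varepsilon)$. A step landing at $x_2^+=u\varepsilon$ decreases $x_2$ by $\exp(-(1+o(1))/(u\varepsilon))$, uniformly for $u$ in compact subsets of $(0,1]$. It follows that $\varepsilon\log N_\beta\to1/\beta$.

This growth is faster than any power of $1/\varepsilon$, so parts (ii) and (iii) of Theorem 2.5 fail. For fixed $K$, the decrease of $d_k$ over $[0,K]$ or over any window $[t/K,Kt]$ tends to $0$ with $\varepsilon$. One of the at most $r+1$ remaining intervals must then carry a decrease of at least $1/(r+1)-o(1)$. So part (i) fails for every $r$.
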